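# THE WORST-CASE COST OF REUSING A CHOLESKY FACTOR IN BARRIER METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton equations of a barrier method may be solved by conjugate gradients, with an earlier Cholesky factor as preconditioner. We determine the worst-case cost of doing so in exact arithmetic. Suppose that the linear program has $n$ variables, that the old and new points are feasible and lie in a fixed wide neighborhood of the central path, and that the barrier parameter falls by a fixed factor between them. For a fixed relative error of at most $1/10$, the worst-case number of iterations is $\Theta(n/\sqrt{\ln n})$. This holds for the primal, dual and primal-dual scalings alike.

With a low-rank correction of the old factor, $O(n^{2/3})$ solves and matrix-vector products suffice. This is optimal among deterministic methods that see the constraint matrix only through products and the old factor. Such methods also need $\Omega(n^{2/3})$ products to find the next point of the dual central path to a small constant accuracy, whether or not they use Newton's method.

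The lower bounds for linear systems use the true Newton right-hand side at points on the central path.

**Key words.** Linear programming, barrier methods, preconditioned conjugate gradients, lower bounds

## 1. Introduction

We consider the linear algebra of barrier methods for the problem

$$\begin{array}{ll}\underset{x}{\text{minimize}} & c^Tx\\ \text{subject to} & Ax=b,\quad x\ge 0,\end{array}\tag{1.1}$$

in which $A$ has $m$ rows and $n$ columns. The primal, dual and primal-dual methods of Gill, Murray, Ponceleón and Saunders [5] obtain their search directions from systems with matrix $ADA^T$, where $D$ is a multiple of $X^2$, $Z^{-2}$ or $XZ^{-1}$. In their final section, those authors consider factorizing this matrix only occasionally and using the factor to precondition the intervening systems. They suggest that $X^2$ is the best choice as the iterates converge, but give no iteration bound. Our purpose is to find the best bound that holds for all linear programs.

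Sections 2 and 3 give upper bounds for feasible points in a wide neighborhood of the central path. Sections 4 to 6 give the lower bounds, which are our main concern. To state the outcome, suppose that both points are on the central path, that the barrier parameter has been divided by $\rho>1$ since the factorization, and that a relative error $\epsilon\le 1/10$ is required. Put

$$\Lambda=n(\rho^{1/2}+\rho^{-1/2}-2),\qquad L=\ln(2/\epsilon).$$

If $\min\{n,\Lambda\}\ge 10^6L$, the worst-case costs of one Newton system are as follows, up to absolute constant factors.

| Method | Quantity counted | Worst case | Theorems |
|---|---|---|---|
| Conjugate gradients with the old factor | iterations | $\min\{n,\ \Lambda/\sqrt{\ln(\Lambda/L)}\}$ | 3.1, 5.1 |
| Best deterministic method | products with $A$ or $A^T$, and solves with the old factor | $\min\{n,\ \Lambda^{2/3}L^{1/3}\}$ | 3.2, 6.1 |

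Thus one halving of the barrier parameter can make an exact factor almost worthless as a preconditioner, for each choice of $D$. Theorem 5.1 also shows that the difficulty can recur at many successive major iterations of one problem. Corollary 6.1 extends the second lower bound from the Newton system to the barrier subproblem itself. For fixed $\rho$ it gives $\Omega(n^{2/3})$ products, whereas $O(\sqrt n)$ Newton steps suffice if each has a new factorization (see, e.g., Monteiro and Adler [9]).

The reuse of factorizations goes back to the rank-one updates of Karmarkar [8], which Nesterov and Nemirovsky [12] combine with iterative solvers. The closest earlier work is that of Baryamureeba, Steihaug and Zhang [2] and Wang and O'Leary [14], who correct an old factor in the components of $D$ that have changed most. In [2] the resulting condition number is bounded in terms of the remaining changes. The algorithm of Section 3.2 uses their idea; our contribution is its worst-case cost and its optimality.

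More recently, Gao, Liu, Ye and Udell [4] have analyzed the stability of the primal scaling near a solution. Karim and Solomonik [7] and Cipolla and Gondzio [3] reuse factorizations of other Schur complements. We are not aware of earlier matching upper and lower bounds in terms of $n$ and $\rho$.

Several of our tools are standard. The orthogonality argument of Section 2 appears, for example, in Vavasis and Ye [13]. The separate treatment of outlying eigenvalues follows Axelsson and Lindskog [1]. The tridiagonal matrix of Section 4.1 and the adversary of Section 6 are of the kind used by Nemirovsky [10] and Nesterov [11]. The main work is to make such a matrix govern the actual Newton equations at prescribed points of a central path.

### 1.1. Notation and Assumptions

We assume that

(i) $A$ has full row rank;

(ii) there is a *strictly feasible* point, i.e., a triple with $Ax=b$, $A^Ty+z=c$, $x>0$ and $z>0$;

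(iii) data are real and arithmetic is exact.

The *center* $(x(\mu),y(\mu),z(\mu))$ is the strictly feasible point with $Xz=\mu e$. Here $e$ is a vector of ones, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. The first unit vector is $e_1$. Quotients of vectors are taken componentwise, $\|\cdot\|$ is the two-norm, and $\|v\|_M^2=v^TMv$. Throughout,

$$0<\epsilon\le\tfrac1{10},\qquad L=\ln(2/\epsilon),\qquad \psi(s)=s+1/s-2.$$

If $v^*$ solves a system with positive-definite matrix $M$, we call $v$ an *$\epsilon$-solution* when $\|v-v^*\|_M\le\epsilon\|v^*\|_M$. PCG denotes the conjugate-gradient method with preconditioner $M_0$, started at zero. We use two standard facts (see Greenbaum [6]). First, the $k$-th iterate lies in the span of $(M_0^{-1}M)^tv^*$, $1\le t\le k$. Second, it is an $\epsilon$-solution if some polynomial of degree at most $k$ equals one at zero and has modulus at most $\epsilon$ on the spectrum of $M_0^{-1}M$.

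Suppose that the barrier parameter is reduced when the iterate is the center for $\mu$. Each of the four linearizations in [5] then has the form

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad \theta_1Z\Delta x+X\Delta z=\theta_2e,$$

with $\theta_1>0$ and $\theta_2\ne0$. Multiplying the last equation by $AZ^{-1}$ shows that $\Delta y$ is a nonzero multiple of the solution of

$$AXZ^{-1}A^Tv=b.\tag{1.2}$$

The three choices of $D$ are proportional at a center. A lower bound for (1.2) therefore applies to all of the methods.

## 2. The Change in the Scaling

For a strictly feasible point put $\mu=x^Tz/n$, and let $D$ be one of $X^2/\mu$, $\mu Z^{-2}$ and $XZ^{-1}$. Let $\mu_0$ and $D_0$ be defined in the same way at an earlier point $(x^0,y^0,z^0)$. We write

$$M=ADA^T,\qquad M_0=AD_0A^T,\qquad s_j=\bigl(D_{jj}/(D_0)_{jj}\bigr)^{1/2}.$$

**Lemma 2.1.** *Suppose that both points are strictly feasible, with $x_jz_j\ge\gamma\mu$ and $x_j^0z_j^0\ge\gamma\mu_0$ for all $j$, where $0<\gamma\le1$. If $\rho=\mu_0/\mu$, then*

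$$\sum_{j=1}^n\psi(s_j)\le\Lambda\tag{2.1}$$

*holds with $\Lambda=n\bigl((\rho^{1/2}+\rho^{-1/2})/\gamma-2\bigr)$.*

**Proof.** For the primal scaling use $1/x_j^0\le z_j^0/(\gamma\mu_0)$, and for the dual scaling use $1/z_j\le x_j/(\gamma\mu)$. In both cases

$$s_j\le\frac{x_jz_j^0}{\gamma\sqrt{\mu\mu_0}}.$$

The primal-dual value of $s_j$ is the geometric mean of the other two, so it obeys the same bound. Exchanging the points gives $1/s_j\le x_j^0z_j/(\gamma\sqrt{\mu\mu_0})$. Feasibility implies $(x-x^0)^T(z-z^0)=0$, so that $x^Tz^0+z^Tx^0=n(\mu+\mu_0)$. Summing over $j$ gives the result. ∎

**Lemma 2.2.** *Assume (2.1), and let the eigenvalues of $M_0^{-1}M$ be $\sigma_1^2,\dots,\sigma_m^2$, with $\sigma_i>0$. For $\beta\ge2$, at most $4\Lambda/\beta$ of the $s_j$ lie outside $[1/\beta,\beta]$, and at most $4\Lambda/\beta$ of the $\sigma_i$ exceed $\beta$. Moreover,*

$$\sum_{\sigma_i<1/2}1/\sigma_i\le4\Lambda.$$

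**Proof.** If $s\ge2$ then $\psi(1/s)=\psi(s)\ge s/4$. This proves all three assertions for the numbers $s_j$. The $\sigma_i^2$ are the eigenvalues of the compression of $\operatorname{diag}(s_j^2)$ to the range of $D_0^{1/2}A^T$. By interlacing, the $i$-th largest $\sigma$ is at most the $i$-th largest $s$, and the $i$-th smallest $\sigma$ is at least the $i$-th smallest $s$. ∎

## 3. Upper Bounds

The results of this section hold for any right-hand side and any $\Lambda$ satisfying (2.1).

### 3.1. The Old Factor as a Preconditioner

Inequality (2.1) allows the condition number of $M_0^{-1}M$ to be of order $\Lambda^4$, so the usual estimate gives only $O(\Lambda^2L)$ iterations. A better estimate follows by annihilating the eigenvalues outside an interval whose lower end is chosen by averaging.

**Theorem 3.1.** *If (2.1) holds and $\Lambda\ge3L$, then PCG finds an $\epsilon$-solution in at most*

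$$\min\Bigl\{m,\ 1+\frac{52\,\Lambda}{\sqrt{\ln(\Lambda/L)}}\Bigr\}$$

*iterations.*

**Proof.** The bound $m$ is finite termination. For the other bound let $0<\alpha\le\frac12$ and $\beta\ge2$. We form a product of polynomials in $\lambda$, each equal to one at zero.

For each $\sigma_i>\beta$ include the factor $1-\lambda/\sigma_i^2$. These factors have modulus at most one on $[0,\beta^2]$, and there are at most $4\Lambda/\beta$ of them.

Next let $k_1=\lceil\beta/\alpha\rceil\le2\beta/\alpha$, let $C_{k_1}$ be the Chebyshev polynomial of that degree, and put

$$F(\lambda)=\frac{\beta^2\bigl(1-C_{k_1}(1-2\lambda/\beta^2)\bigr)}{2k_1^2\lambda}.$$

This is a polynomial of degree $k_1-1$, with $F(0)=1$ and $0\le F(\lambda)\le\alpha^2/\lambda$ on $(0,\beta^2]$. For each $\sigma_i<\alpha$ include the factor $(1-\lambda/\sigma_i^2)F(\lambda)$. Its modulus on $[\alpha^2,\beta^2]$ is at most $\alpha^2/\sigma_i^2$.

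Finally, include the normalized Chebyshev polynomial for $[\alpha^2,\beta^2]$ of degree

$$k_2=\Bigl\lceil\frac\beta\alpha\Bigl(\frac L2+\sum_{\sigma_i<\alpha}\ln\frac\alpha{\sigma_i}\Bigr)\Bigr\rceil.$$

Its modulus on that interval is at most $2\exp(-2k_2\alpha/\beta)$.

The product has modulus at most $\epsilon$ on $[\alpha^2,\beta^2]$ and vanishes at every eigenvalue outside this interval. Its degree is at most

$$1+\frac{4\Lambda}\beta+\beta\Bigl(\frac L{2\alpha}+\frac{H(\alpha)}\alpha\Bigr),\qquad\text{where}\quad H(\alpha)=\sum_{\sigma_i<\alpha}\Bigl(2+\ln\frac\alpha{\sigma_i}\Bigr).\tag{3.1}$$

Put $\omega=\ln(\Lambda/L)>1$ and $\alpha_0=\frac12\sqrt{L/\Lambda}$. Since $\int_\sigma^\infty(2+\ln(\alpha/\sigma))\alpha^{-2}\,d\alpha=3/\sigma$, Lemma 2.2 gives

$$\int_{\alpha_0}^{1/2}\frac{H(\alpha)}\alpha\,\frac{d\alpha}\alpha\le12\Lambda,\qquad\text{while}\qquad\int_{\alpha_0}^{1/2}\frac{d\alpha}\alpha=\frac\omega2.$$

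Hence some $\alpha\in[\alpha_0,\frac12]$ has $H(\alpha)/\alpha\le24\Lambda/\omega$. For this $\alpha$ we also have $L/(2\alpha)\le\Lambda\exp(-\omega/2)\le\Lambda/\omega$. Taking $\beta=2\sqrt\omega$ in (3.1) completes the proof. ∎

### 3.2. A Corrected Factor

In the proof above, a large eigenvalue costs one iteration, but a small one costs at least $\beta/\alpha$. An explicit correction of the preconditioner removes either kind at the same price.

By a *call* we mean one product with $A$, one product with $A^T$, or one solve with $M_0$. The matrices $D$ and $D_0$ are known, and other arithmetic is not counted.

**Algorithm CF (Model Corrected-Factor Algorithm)**

> Set $\beta=2(\Lambda/L)^{1/3}$ and $\mathcal B=\{j:s_j\notin[1/\beta,\beta]\}$;
> Let $\widehat D$ agree with $D$ on $\mathcal B$ and with $D_0$ elsewhere;
> Compute the columns $A_{\mathcal B}$ and the matrix $M_0^{-1}A_{\mathcal B}$;
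> Perform $\lceil\beta^2L/2\rceil$ iterations of PCG with preconditioner $\widehat M=A\widehat DA^T$.

**Theorem 3.2.** *If (2.1) holds and $\Lambda\ge L$, then Algorithm CF finds an $\epsilon$-solution with at most $10\Lambda^{2/3}L^{1/3}+3$ calls.*

**Proof.** By Lemma 2.2, $|\mathcal B|\le2\Lambda^{2/3}L^{1/3}$, and the third line takes $2|\mathcal B|$ calls. The Sherman–Morrison–Woodbury formula then reduces a solve with $\widehat M$ to one solve with $M_0$. Each iteration therefore takes three calls.

Since $\beta^{-2}\widehat M\preceq M\preceq\beta^2\widehat M$, the relative error after $k$ iterations is at most $2\exp(-2k/\beta^2)$. The prescribed number of iterations suffices, and it is at most $2\Lambda^{2/3}L^{1/3}+1$. ∎

Alternatively, $m$ products with $A^T$ reveal $A$, so $m$ calls always suffice.

## 4. A Family of Linear Programs

We now construct problems whose centers are known for $\mu_i=\rho^{-i}$, $i=0,\dots,N$. In Sections 4 to 6,

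$$\rho>1,\qquad r=\sqrt\rho,\qquad\Lambda=n\psi(r),\qquad\nu=\min\{n,\Lambda\},$$

and $N$ is a positive integer such that

$$\nu\ge10^6N^2.\tag{4.1}$$

In this section the indices $i$, $j$ and $l$ refer to major iterations.

Each major iteration receives its own block of variables, on which the scaling is ill-conditioned at that iteration and is the identity at all the others. One constraint ties this block to the remaining variables, so that a fixed fraction of the Newton direction lies in the block.

### 4.1. Chains

Let $k\ge L$ be an integer and let $\beta>0$. Put $K=2k$, $\phi=L/(8k)$ and $\alpha=\beta\tanh(\phi/2)$. Then

$$\frac L{17k}\le\frac\alpha\beta\le\frac1{16}.\tag{4.2}$$

Define a symmetric tridiagonal matrix $T$ of order $K$ by

$$\xi^TT\xi=\alpha^2\|\xi\|^2+\frac{\beta^2-\alpha^2}4\sum_{t=1}^K(\xi_t-\xi_{t+1})^2,\qquad\xi_{K+1}=0,\tag{4.3}$$

and let $G=e_1^TT^{-1}e_1$.

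**Lemma 4.1.** *If $\xi_t=0$ for $k<t\le K$, then $\|\xi-T^{-1}e_1\|_T^2\ge\frac12G\exp(-L/4)$.*

**Proof.** Let $T_p$ be the leading submatrix of order $p$, and let $G_p=e_1^TT_p^{-1}e_1$. The least possible value of the left-hand side is $G_K-G_k$.

Up to a factor independent of $p$, the matrix $T_p$ has off-diagonal entries $-1$ and diagonal $(2\cosh\phi-1,\,2\cosh\phi,\dots,2\cosh\phi)$. With this normalization, it maps the vector with components $\sinh((p+1-t)\phi)$ to $(\sinh((p+1)\phi)-\sinh(p\phi))e_1$. Hence $1/G_p$ is proportional to $\coth(p\phi)+\tanh(\phi/2)$. With $u=k\phi=L/8$ we obtain

$$1-\frac{G_k}{G_K}\ge\frac{\coth u-\coth2u}{\coth u+1}=\frac1{1+\exp(2u)}\ge\tfrac12\exp(-L/4).\qquad∎$$

A *chain* is a pair $(\Sigma,Q)$ with the following properties.

(C1) $\Sigma$ is a positive diagonal matrix of order $n_0$, with $\operatorname{tr}\Sigma\le\Lambda/16$ and $(N+1)(n_0+4)\le n$. The diagonal of $\Sigma^{-1}$ is a rearrangement of that of $\Sigma$.

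(C2) $Q$ has at least $K$ columns $q_1,q_2,\dots$, and they are orthonormal. Each column sums to zero over each level set of the diagonal of $\Sigma$.

(C3) $Q^T\Sigma^2Q$ either equals $T$ or is block diagonal with leading block $T$.

Chains are exhibited in Sections 5 and 6. For the rest of this section, suppose that chains $(\Sigma,Q_0),\dots,(\Sigma,Q_N)$ are given, all with the same $\Sigma$ and $T$.

### 4.2. Prescribing the Centers

Let $Y$ be a symmetric matrix with positive entries and unit diagonal, indexed by $0,\dots,N$. Define $s^0,\dots,s^N\in\mathbb R^n$ by reserving the following disjoint sets of positions for each $l$:

- *block $l$*, with $n_0$ positions, where $s^l$ is the diagonal of $\Sigma$ and $s^i$ equals one for $i\ne l$;
- two *direct positions*, where $s^i$ equals $Y_{il}$ for every $i$;
- two *inverse positions*, where $s^i$ equals $1/Y_{il}$ for every $i$.

In all remaining positions every $s^i$ equals one. Put

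$$S_i=\operatorname{diag}(s^i),\qquad x^i=r^{-i}S_ie,\qquad z^i=r^{-i}S_i^{-1}e.$$

The componentwise product of $x^i$ and $z^i$ is $\mu_ie$. We shall choose $Y$ so that these vectors can be feasible for a single problem.

Write $\Lambda_{ij}=n\psi(r^{i-j})$, so that $\Lambda_{ij}\ge\Lambda$ when $i\ne j$. For distinct $i$, $j$ and $l$ we have

$$\frac{\Lambda_{il}}{\Lambda_{jl}}\le\frac{5\Lambda_{ij}}\nu,\qquad r^{|i-j|}\le\frac{3\Lambda_{ij}}\nu.\tag{4.4}$$

The second inequality involves only $i$ and $j$, and follows from $r^t\le\psi(r^t)+2$. For the first, note that $\varphi(t)=\psi(r^t)=4\sinh^2(\frac12t\ln r)$ is increasing and log-concave for $t>0$, and that $\varphi(2)=\varphi(1)(\varphi(1)+4)$. With $t=|i-j|$ and $t'=|j-l|$, it follows that

$$\frac{\Lambda_{il}}{\Lambda_{jl}}\le\frac{\varphi(t+t')}{\varphi(t')}\le\frac{\varphi(t+1)}{\varphi(1)}\le\frac{\varphi(t)\varphi(2)}{\varphi(1)^2}=\Lambda_{ij}\Bigl(\frac1n+\frac4\Lambda\Bigr).$$

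**Lemma 4.2.** *The matrix $Y$ can be chosen so that, for all $i\ne j$,*

$$\Lambda_{ij}/16\le Y_{ij}\le\Lambda_{ij}/4\tag{4.5}$$

*and*

$$e^T(s^i/s^j)=\tfrac n2(r^{i-j}+r^{j-i}).\tag{4.6}$$

**Proof.** Let $\Gamma=\sum_t\psi(\Sigma_{tt})$. By (C1), $0\le\Gamma\le\Lambda/8$. On adding the contributions of all positions, we find that (4.6) is equivalent to

$$4\psi(Y_{ij})=\tfrac12\Lambda_{ij}-\Gamma-2\sum_{l\ne i,j}\psi(Y_{il}/Y_{jl}).\tag{4.7}$$

This equation is symmetric in $i$ and $j$. If $Y$ lies in the box (4.5), then (4.4) gives

$$Y_{il}/Y_{jl}\le20\Lambda_{ij}/\nu\qquad(l\ne i,j),\tag{4.8}$$

and the same bound holds for the reciprocal. Since $\psi(s)\le\max\{s,1/s\}$, twice the sum in (4.7) is at most $40N\Lambda_{ij}/\nu\le\Lambda_{ij}/8$. The right-hand side of (4.7) therefore lies in $[\Lambda_{ij}/4,\Lambda_{ij}/2]$.

Define $Y'_{ij}>1$ by equating $4\psi(Y'_{ij})$ to this right-hand side. For $s\ge1$ we have $\psi(s)\le s\le\psi(s)+2$, so $Y'$ also satisfies (4.5). Thus $Y\mapsto Y'$ is a continuous map of the box into itself, and Brouwer's theorem provides a solution of (4.7). ∎

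Fix such a $Y$. Equation (4.6) says that $(x^i)^Tz^j=\frac n2(\mu_i+\mu_j)$, and this is also true for $i=j$. Consequently,

$$(x^i-x^0)^T(z^j-z^0)=0\quad\text{for all }i,j.\tag{4.9}$$

For a fixed $i$ and each $j\ne i$, define

$$a^j=s^j/s^i-r^{j-i}e=r^jS_i^{-1}(x^j-x^i),\qquad\bar a^j=s^i/s^j-r^{j-i}e=r^jS_i(z^j-z^i).$$

Let $d^i$ be the projection of $e$ onto the orthogonal complement of these $2N$ vectors.

**Lemma 4.3.** *We have $\|e-d^i\|\le\delta\sqrt n$, where $\delta=1/(19\sqrt N)$.*

**Proof.** From (4.6),

$$|e^Ta^j|=\tfrac n2|r^{i-j}-r^{j-i}|=\tfrac12\Lambda_{ij}\sqrt{1+4n/\Lambda_{ij}}\le\tfrac12\Lambda_{ij}\sqrt{5n/\nu}.$$

At an inverse position of $l$, the component of $a^j$ is $Y_{il}/Y_{jl}-r^{j-i}$. Take one such position for each $l\ne i$, and restrict the vectors $a^j/\Lambda_{ij}$ to these positions. By (4.4), (4.5) and (4.8), the resulting $N\times N$ matrix is a diagonal matrix with entries at least $1/16$, plus a matrix with entries of modulus at most $20/\nu$. Its least singular value is at least $1/16-20N/\nu\ge1/32$.

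Hence any $w=\sum_j\theta_ja^j/\Lambda_{ij}$ satisfies

$$|e^Tw|\le\tfrac12\sqrt{5Nn/\nu}\,\|\theta\|\le16\sqrt{5Nn/\nu}\,\|w\|.$$

The same argument applies to the $\bar a^j$, with direct positions in place of inverse ones. The two spans are orthogonal by (4.9). Therefore $\|e-d^i\|^2\le2560Nn/\nu$, and this is at most $\delta^2n$ by (4.1). ∎

### 4.3. The Constraint Matrix

Call two positions equivalent if each of $s^0,\dots,s^N$ takes the same value at both. A vector is *uniform* if it is constant on each equivalence class, and *balanced* if it sums to zero on each class. Uniform vectors are orthogonal to balanced vectors, and every $S_i$ preserves both properties. The vectors $e$, $x^i$, $z^i$ and $d^i$ are uniform.

Regard the columns $q_t^i$ of $Q_i$ as vectors in $\mathbb R^n$ supported on block $i$. Let $p^i$ have components $1/\sqrt2$ and $-1/\sqrt2$ at the direct positions of $i$, and zeros elsewhere. All these vectors are balanced, and

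$$S_jp^i=Y_{ij}p^i\quad\text{for all }j,\qquad S_jq_t^i=q_t^i\quad\text{for }j\ne i.\tag{4.10}$$

Put $\tau=\sqrt{2nG}$ and define

$$w^i=S_i^{-1}d^i+\sqrt n\,p^i+\tau q_1^i,$$

$$W=\operatorname{span}\{z^i-z^0,\ w^i,\ q_t^i\ :\ 0\le i\le N,\ t\ge2\}.$$

Let the rows of $A$ be any basis of $W$, and set $b=Ax^0$ and $c=z^0$.

Every generator of $W$ is orthogonal to every $x^j-x^0$, by (4.9), the definition of $d^i$, and the fact that $x^j-x^0$ is uniform. Thus $Ax^j=b$. Also $c-z^j\in W$. It follows that $x^j=x(\mu_j)$ and $z^j=z(\mu_j)$.

At the $i$-th center, system (1.2) is

$$M_iv=b,\qquad\text{where}\quad M_i=AS_i^2A^T\quad\text{and}\quad b=r^{-i}AS_ie.\tag{4.11}$$

Let $\Pi_i$ be the orthogonal projector onto $S_iW$. The solution of (4.11) satisfies $S_iA^Tv^*=r^{-i}\Pi_ie$, and $\|v\|_{M_i}=\|S_iA^Tv\|$ for every $v$.

**Lemma 4.4.** *If $\zeta=A^Tv$ is orthogonal to $q_t^i$ for $k<t\le K$, then*

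$$\|S_i\zeta-\Pi_ie\|>\epsilon\sqrt n.\tag{4.12}$$

*Moreover, $v$ is not an $\epsilon$-solution of (4.11).*

**Proof.** Let $R$ be the image under $S_i$ of the span of all generators of $W$ other than $w^i$ and the $q_t^i$. We first bound the projection of $d^i$ onto $R$.

Let $j\ne i$. By (C1), (4.5) and (4.8), $\|S_iS_j^{-1}\|\le\Lambda_{ij}/4$. The definition of $d^j$ gives $(s^i/s^j)^Td^j=r^{i-j}e^Td^j$. Lemma 4.3, (4.4) and (4.5) now imply

$$|(d^i)^TS_iS_j^{-1}d^j|\le r^{i-j}n+\tfrac14\delta n\Lambda_{ij}\le\tfrac12\delta n\Lambda_{ij}\le8\delta nY_{ij}.$$

Write $w\in R$ as a combination of the scaled generators, and let $\theta_j$ be the coefficient of $S_iw^j$. Then $(p^j)^Tw=\sqrt n\,\theta_jY_{ij}$, so that $\|w\|^2\ge n\sum_j\theta_j^2Y_{ij}^2$. The vector $d^i$ is orthogonal to balanced vectors and to each $S_i(z^j-z^0)$. Hence

$$|(d^i)^Tw|\le8\delta n\sum_{j\ne i}|\theta_j|Y_{ij}\le8\delta\sqrt{Nn}\,\|w\|\le\tfrac12\sqrt n\,\|w\|.$$

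Let $\hat d$ be the component of $d^i$ orthogonal to $R$. It follows that

$$(\tfrac34-\delta^2)n\le\|\hat d\|^2\le n,\qquad e^T\hat d\ge\|\hat d\|^2-\delta n\ge\tfrac23n.\tag{4.13}$$

For any $\zeta\in W$, put $\xi=Q_i^T\zeta/\tau$. Then

$$S_i\zeta=w+\xi_1\hat d+\xi_1\sqrt n\,p^i+\tau S_iQ_i\xi,\qquad w\in R.\tag{4.14}$$

The four terms are mutually orthogonal. Indeed, the last two are balanced and have disjoint supports, while $w$ and $\hat d$ are sums of uniform vectors and vectors that vanish on those supports. As $\zeta$ ranges over $W$, the vectors $w$ and $\xi$ vary freely and independently.

Let $S_i\zeta^*=\Pi_ie$, so that $\zeta^*$ minimizes $\|S_i\zeta-e\|$ over $W$. By (4.14), the corresponding $\xi^*$ minimizes

$$(\|\hat d\|^2+n)\xi_1^2-2\xi_1e^T\hat d+\tau^2\xi^TQ_i^TS_i^2Q_i\xi.$$

By (C3), its first $K$ components form the vector $(\xi_1^*/G)T^{-1}e_1$. Since $\tau^2/G=2n$, (4.13) gives

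$$\xi_1^*=\frac{e^T\hat d}{\|\hat d\|^2+3n}\ge\frac16.$$

Now suppose that $\xi_t=0$ for $k<t\le K$. Apply (4.14) to $\zeta-\zeta^*$ and keep only the last term. By (C3) and Lemma 4.1,

$$\|S_i(\zeta-\zeta^*)\|^2\ge\tau^2\Bigl(\frac{\xi_1^*}G\Bigr)^2\frac G2\exp(-L/4)\ge\frac n{36}\exp(-L/4).$$

Since $L\ge\ln20$, we have $\frac16\exp(-L/8)>2\exp(-L)=\epsilon$, which proves (4.12). The last assertion follows by applying (4.12) to $r^i\zeta$ and using $\|\Pi_ie\|\le\sqrt n$. ∎

## 5. A Lower Bound for Conjugate Gradients

For PCG we take a chain in which the eigenvalues of $T$ appear directly on the diagonal of $\Sigma^2$.

**Theorem 5.1.** *Assume (4.1) and $\Lambda\ge3L$, and suppose that*

$$k=\Bigl\lfloor\frac1{400}\min\Bigl\{\frac nN,\ \frac\Lambda{\sqrt{\ln(\Lambda/L)}}\Bigr\}\Bigr\rfloor$$

*is at least $L$. There is a problem (1.1) with $n$ variables that has the following property. For all distinct $i,j\in\{0,\dots,N\}$, PCG needs more than $k$ iterations to find an $\epsilon$-solution of (1.2) at the center for $\rho^{-i}$, when preconditioned by the matrix at the center for $\rho^{-j}$.*

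**Proof.** Put $\omega=\ln(\Lambda/L)$ and $\beta=3\sqrt\omega$. The eigenvalues of $T$ are

$$\sigma_t^2=\alpha^2+(\beta^2-\alpha^2)\sin^2\frac{(2t-1)\pi}{4K+2},\qquad t=1,\dots,K.$$

By (4.2) and the inequality $\sin u\ge2u/\pi$ on $[0,\pi/2]$,

$$\frac{\beta\max\{t,L\}}{17k}\le\sigma_t\le\beta.$$

Let $\Sigma$ contain two copies of each $\sigma_t$ and two copies of each $1/\sigma_t$, so that $n_0=8k$. Then $(N+1)(n_0+4)\le24Nk\le n$. Since

$$\sum_{t=1}^K\frac1{\max\{t,L\}}\le1+\ln(2k/L)\le\omega,$$

we also have

$$\operatorname{tr}\Sigma\le4k\beta+34k\omega/\beta\le24k\sqrt\omega\le\Lambda/16.$$

Thus (C1) holds.

Let the $t$-th column of $E$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at the two copies of $\sigma_t$, and zeros elsewhere. Write $T=U^T\operatorname{diag}(\sigma_t^2)U$ with $U$ orthogonal. Then $Q=EU$ satisfies (C2) and (C3). Use this chain in every block of the construction of Section 4.

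Fix $i\ne j$, and write $q_t$ for $q_t^i$. Say that $v$ has *depth at most* $h$ if $q_t^TA^Tv=0$ for all $t>h$. For $t\ge2$, the vector $q_t$ belongs to $W$, and $S_j^2q_t=q_t$ by (4.10). Hence, for every $\chi\in\mathbb R^n$,

$$q_t^TA^TM_j^{-1}A\chi=q_t^TS_j^2A^TM_j^{-1}A\chi=q_t^T\chi\qquad(t\ge2).\tag{5.1}$$

Taking $\chi=x^i$ shows that $M_j^{-1}b$ has depth at most one.

Next, (4.14) gives $Q_i^TS_i^2\zeta=TQ_i^T\zeta$ for every $\zeta\in W$. Take $\chi=S_i^2A^Tv$ in (5.1). Since $T$ is tridiagonal, if $v$ has depth at most $h\ge1$ then $M_j^{-1}M_iv$ has depth at most $h+1$. The first $k$ iterates of PCG therefore have depth at most $k$, and Lemma 4.4 applies. ∎

For fixed $\rho$, $N$ and $\epsilon$, the bound is $\Omega(n/\sqrt{\ln n})$. By Lemma 2.1 and Theorem 3.1, this is the correct order in every fixed wide neighborhood.

As a second example, fix $\epsilon$ and divide one halving of $\mu$ into $N$ major iterations, so that $\rho=2^{1/N}$ and $\Lambda=\Theta(n/N^2)$. Condition (4.1) holds when $N$ is at most a small constant times $n^{1/4}$. On a single problem, every one of these centers then requires $\Omega(n/(N^2\sqrt{\ln n}))$ iterations, whichever other center supplies the factor. By Theorem 3.1, the factor from the preceding center attains this order.

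The usual warm starts do not help. The vectors $M_j^{-1}b$ for $j\ne i$, and all the multipliers $y(\mu_j)$, have depth at most one. Starting from a linear combination of them lowers the bound by at most one iteration.

## 6. A Lower Bound for All Deterministic Methods

### 6.1. The Newton System

We now allow any deterministic algorithm. It is given $b$, $c$, the centers for $\mu_0=1$ and $\mu_1=1/\rho$, and the whole matrix $M_0$. It can obtain further information only from products of $A$ or $A^T$ with vectors of its choice. All other computation is free. This model includes Algorithm CF, as well as deterministic deflation and block methods.

The chain of Section 5 is unsuitable here, because its few very small entries can be found and corrected. We use instead a chain with only two distinct entries.

**Theorem 6.1.** *Assume that $\min\{n,\Lambda\}\ge10^6L$, and let*

$$k=\Bigl\lfloor\tfrac1{50}\min\{n,\ \Lambda^{2/3}L^{1/3}\}\Bigr\rfloor.$$

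*For every deterministic algorithm that uses fewer than $k$ products, there is a problem (1.1) with $n$ variables on which its output $v$ is not an $\epsilon$-solution of (1.2) at the center for $\mu_1$. The problem may be taken from Section 4 with $N=1$, and every multiple of $A^Tv$ then satisfies (4.12) with $i=1$.*

**Proof.** The assumption implies (4.1) with $N=1$, and also $k\ge L$. Choose $\beta$ so that $\alpha=1/\beta$. By (4.2), $16\le\beta^2\le17k/L$. Let $\Sigma$ contain $4k+1$ copies of $\beta$ and $4k+1$ copies of $\alpha$. Then $2(n_0+4)\le n$ and

$$\operatorname{tr}\Sigma\le5k\cdot\tfrac{17}{16}\beta\le22k^{3/2}L^{-1/2}\le\Lambda/16,$$

so (C1) holds.

Let $E_\beta$ and $E_\alpha$ be the spaces of vectors with zero sum that are supported on the copies of $\beta$ and of $\alpha$, respectively. Each has dimension $4k$. Given orthonormal vectors

$$f_1,\dots,f_K,\ q_{K+1},\dots,q_{K+k}\in E_\beta,\qquad g_0,\dots,g_K\in E_\alpha,$$

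define

$$q_1=\tfrac12(f_1+g_1)+\tfrac1{\sqrt2}g_0,\qquad q_t=\tfrac12(f_t-f_{t-1}+g_t+g_{t-1})\quad(2\le t\le K).$$

The vectors $q_1,\dots,q_{3k}$ are orthonormal. The component of $\sum_{t\le K}\xi_tq_t$ in $E_\beta$ is $\frac12\sum_{t\le K}(\xi_t-\xi_{t+1})f_t$, where $\xi_{K+1}=0$. Comparison with (4.3) proves (C3), and so every such choice gives a chain.

Fix any choice in block 0. In block 1, fix only $f_1$, $g_0$ and $g_1$ for the moment. These determine all generators of $W$ except $q_2,\dots,q_{3k}$ in block 1. Let the rows of $A_1$ be a basis for the span of the determined generators, and put

$$A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\qquad A_2=\sum_{t=2}^{3k}u_tq_t^T,$$

where $u_2,\dots,u_{3k}$ will be an orthonormal basis of $\mathbb R^{3k-1}$.

For $t\ge2$ we have $A_1q_t=0$ and $S_0q_t=q_t$. It follows that $M_0=\operatorname{diag}(A_1S_0^2A_1^T,\,I)$. The vectors $b$ and $c$ and both centers are likewise independent of the remaining choices. We may therefore give the algorithm its input, together with $A_1$, before making those choices.

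We strengthen the algorithm by allowing its $j$-th request to ask for both $A_2\chi_j$ and $A_2^Tv_j$. We also regard the last $3k-1$ components of its output as the vector $v_k$ of a $k$-th request, inserting null requests if necessary. On receiving request $j$, make the following choices.

(a) Choose a unit vector $u_{K+j}$, orthogonal to the $u$'s already chosen, so that $v_j$ lies in the span of the enlarged set. Then choose a unit vector $u_{j+1}$ orthogonal to that set.

(b) Choose orthonormal vectors $f_{j+1},q_{K+j}\in E_\beta$ and $g_{j+1}\in E_\alpha$. Make them orthogonal to the vectors already chosen in these spaces and to $\chi_1,\dots,\chi_j$.

After request $k$, complete the basis of $u$'s. Choose the remaining $f_t$ and $g_t$ to extend the orthonormal sets and to be orthogonal to every $\chi_j$. All the choices are possible, because each space of dimension $4k$ must hold at most $3k$ vectors and there are only $k$ requests.

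For the completed matrix,

$$q_t^T\chi_j=0\quad\text{if }j+2\le t\le K\text{ or }t\ge K+j,$$

$$u_t^Tv_j=0\quad\text{if }j<t\le K\text{ or }t>K+j.$$

Thus the answers to request $j$ involve only vectors chosen by the end of step $j$. They can be supplied at that time, and they are correct for the completed matrix.

Finally, $q_t^TA^Tv=u_t^Tv_k=0$ for $k<t\le K$. The result follows from Lemma 4.4. ∎

### 6.2. The Barrier Subproblem

A method might try to reach the next center without solving any Newton system accurately. The next result shows that this does not avoid the lower bound.

**Corollary 6.1.** *Fix $\bar\rho>1$ and let $\bar\mu=1/\bar\rho$. There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$. Suppose that a deterministic algorithm is given $b$, $c$, the center for $\mu_0=1$ and the matrix $M_0$, and uses at most $\kappa n^{2/3}$ products with $A$ or $A^T$. Then on some problem with $n$ variables its output $y$ satisfies*

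$$\|Z(\bar\mu)^{-1}(c-A^Ty)-e\|>\tfrac1{300}.$$

**Proof.** Put $\theta=1/(10\sqrt n)$, $\rho=(1-\theta)\bar\rho$ and $\epsilon=1/10$. Then $\bar\mu=(1-\theta)\mu_1$. For large $n$ we have $\rho>1$ and $\Lambda=\Theta(n)$, so Theorem 6.1 applies with $k=\Theta(n^{2/3})$. Apply it to the algorithm that runs the given one and returns $y-y(\mu_1)$.

Let $\eta'=(c-A^Ty)/z^1-e$, so that $\eta'=-rS_1A^T(y-y(\mu_1))$. If $\kappa$ is small enough, the theorem gives a problem on which

$$\|\eta'+\theta\Pi_1e\|>\theta\sqrt n/10=0.01.\tag{6.1}$$

Define $\xi=x(\bar\mu)/x^1-e$ and $\eta=z(\bar\mu)/z^1-e$. Then $\eta\in S_1W$, the vector $\xi$ is orthogonal to $S_1W$, and

$$\xi+\eta+\xi\circ\eta=-\theta e,\tag{6.2}$$

where $\circ$ is the componentwise product. With $h=\|\xi+\eta\|$, orthogonality gives $\|\xi\circ\eta\|\le h^2/2$, and therefore $h\le0.1+h^2/2$. The same inequality holds when $\bar\mu$ is replaced by any value between $\bar\mu$ and $\mu_1$. Since $h=0$ at $\mu_1$, continuity of the central path implies $h\le1-\sqrt{0.8}<0.106$.

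Applying $\Pi_1$ to (6.2) gives $\|\eta+\theta\Pi_1e\|<0.0057$. If the conclusion of the corollary failed, we would also have $\|\eta'-\eta\|\le(1+h)/300<0.0037$. These two bounds contradict (6.1). ∎

## 7. Further Comments

The preference for $D=X^2$ in [5] concerns the limiting behavior on a fixed problem, and our results do not contradict it. They show that, in a fixed wide neighborhood and for a fixed reduction of $\mu$, no choice among the three scalings improves the worst-case order. A low-rank correction does improve it, from $n/\sqrt{\ln n}$ to $n^{2/3}$.

The upper bounds assume feasibility and a neighborhood condition, through Lemma 2.1. They do not cover every iterate admitted by the linesearches of [5]. Theorem 5.1 concerns factors formed at the centers for $\mu_0,\dots,\mu_N$, and makes no claim about factors formed between them. No attempt has been made to optimize the constants.

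The bounds of Section 6 count products with the constraint matrix. They do not restrict a method that reads the entries of $A$, as a new factorization does, and we have not proved them for randomized algorithms. Theorem 6.1 is sharp for a single Newton system. We do not know whether an entire barrier subproblem can be solved with one factorization and $O(n^{2/3})$ calls.
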